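\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\I}{\mathcal I}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathrm F}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\dto}{\xrightarrow{d}}

\title{CUBE-ROOT MINIMAX ESTIMATION OF THE HURST INDEX\\
OF THE MIXED FRACTIONAL ORNSTEIN--UHLENBECK\\
PROCESS OVER $3/4<H<1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
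\maketitle

\begin{abstract}
We determine the asymptotic minimax risk for the Hurst index of the stationary mixed fractional Ornstein--Uhlenbeck process
\[
\mathrm dX_t=-\alpha X_t\dd t+\sigma\dd B^H_t+\mathrm dW_t,
\]
observed with mesh $\Delta_n\to0$ over a horizon $T_n=n\Delta_n\to\infty$. At a fixed parameter with $H>3/4$, the known local rate is $T_n^{-1/2}$. We show that over $H\in(3/4,1)$, with $\sigma$ and $\alpha$ unknown in nondegenerate compact subintervals of $(0,\infty)$, the minimax rate for $H$ is only $T_n^{-1/3}$. We identify the exact constant for squared loss through a limit experiment that is not a Gaussian shift. Over the same set, the minimax mean squared error for $\sigma$ converges to that of a single $\N(0,\sigma^2)$ observation. If the lower bound on $\alpha$ is relaxed to order $T_n^{-\gamma}$, the constant for $H$ is unchanged for $\gamma<1/3$ and grows by an explicit factor larger than $2.9$ for $1/3<\gamma<1$. Finally, for fixed $\sigma,\alpha$ and $H_n\to1$ with $T_n(1-H_n)\to\infty$, some rate matrix gives a LAN expansion in the coordinates $(\sigma,H,\alpha)$ if and only if $T_n(1-H_n)^5\to\infty$.
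\end{abstract}

\section{Introduction}
Let $X$ be the stationary solution of the mixed fractional Ornstein--Uhlenbeck (mfOU) equation
\begin{equation}\label{eq:model}
\mathrm dX_t=-\alpha X_t\dd t+\sigma\dd B^H_t+\mathrm dW_t .
\end{equation}
Here $B^H$ is a fractional Brownian motion, $H\in(3/4,1)$, and $W$ is an independent standard Brownian motion. All three components of $\theta=(\sigma,H,\alpha)$ are unknown, and the data are
\[
X^{(n)}=(X_{\Delta_n},\dots,X_{n\Delta_n})^\top,\qquad \Delta_n\to0,\qquad T_n=n\Delta_n\to\infty .
\]
For polynomial meshes, Cai, Shang and Zhang \cite{CSZ} obtained local asymptotic normality (LAN) at each fixed $\theta$, on the scale $\sqrt{T_n}$ and with a triangular rate matrix. We ask what remains of this result as $H$ approaches $1$, and what accuracy is possible uniformly over $(3/4,1)$.

Three lines of earlier work are relevant. First, for mixed models, Cheridito \cite{Che} found the transition at $H=3/4$. Chigansky and Kleptsyna studied the drift of the mfOU process \cite{CK19} and proved LAN for continuously observed mixed fractional Brownian motion \cite{CK23}. The latter paper gives the local minimax rate $T^{-1/2}$ for both $H$ and $\sigma^2$.

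Second, high-frequency LAN with non-diagonal rate matrices was introduced by Brouste and Fukasawa \cite{BF}. It was extended to Gaussian arrays by Chong and Mies \cite{CM} and to mixed fractional Brownian motion by Cai and Shang \cite{CS}. Cai et al.\ \cite{CSXZ} treated the lower endpoint $H=3/4$. These results keep the Hurst index fixed. To our knowledge, the upper endpoint and the minimax risk over the whole interval have not been studied.

Third, pointwise and uniform theory are known to differ under weak identification. See Andrews and Cheng \cite{AC} for drifting parameter sequences, Heinrich and Kahn \cite{HK} for mixtures, and Li et al.\ \cite{LPSY} for a different identification failure in long-memory models. Minimax constants obtained by optimizing over bounded normal mean problems appear in Donoho and Liu \cite{DL}. Our constant has that form, with one additional observation.

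Our aim is to prove lower bounds that limit any uniform version of \cite{CSZ}, together with matching upper bounds. For $\sigma$ and $\alpha$ in compact intervals, we show that the rate for $H$ drops to $T_n^{-1/3}$ and that no estimator of $\sigma$ is uniformly consistent. We also find the exact cost of allowing small $\alpha$, and the exact range of $H_n\to1$ in which the expansion of \cite{CSZ} remains valid.

The mechanism can be described informally. Put $\eps=1-H$. The fractional noise dominates the Brownian noise only at frequencies below about $2\pi\sigma^2\eps$. The location of this crossover determines $\sigma^2\eps$, and so determines $\eps$ up to a bounded factor. The spectral slope in this narrow band determines $\eps$ with error $(T_n\eps)^{-1/2}$. The two errors balance at $\eps\asymp T_n^{-1/3}$. At this scale a third source of information matters equally. Since $B^H$ is nearly a random straight line, the sample mean supplies one $\N(0,\sigma^2)$ observation.

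\paragraph{Notation.}
We write $T=T_n$ and $\Delta=\Delta_n$, and often drop the index $n$ from parameters. The log-likelihood of $X^{(n)}$ is $\ell_n$. The sample mean is $\bar X$, and $U$ is the vector of the $n-1$ increments. Primed quantities belong to $\theta'$. The constant $C$ may change from line to line. As in \cite{CSZ}, $Q_n(A)=Z_n^\top AZ_n-\tr A$ for a standard Gaussian vector $Z_n$.

Section~2 states the results and Section~3 recalls two standard tools. Section~4 analyzes the scores. It does not use the trace approximations of \cite{CSZ}, which are stated for fixed $H$. Section~5 expands the likelihood and finds the range of LAN. Section~6 proves the minimax theorems, and the appendix evaluates the information matrix.

\section{Main Results}
Throughout, $\Delta\to0$ and $T\to\infty$. No other condition is placed on the mesh. Put
\[
\eps=1-H,\qquad \rho=2H-1,\qquad c_H=\Gamma(2H+1)\sin(\pi H),\qquad a=(\sigma^2c_H)^{1/\rho}.
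\]
Then $E_\theta X_0X_t=\frac1{2\pi}\int_\R e^{iut}f_\theta(u)\dd u$, where
\begin{equation}\label{eq:f}
f_\theta(u)=\frac{\mu(u)}{\alpha^2+u^2},\qquad \mu(u)=1+(a/|u|)^\rho .
\end{equation}
Fix $0<\sigma_-<\sigma_+$, $0<\alpha_-<\alpha_+$ and $\gamma\in[0,1)$, and let
\[
\Theta_n=[\sigma_-,\sigma_+]\times(3/4,1)\times[\alpha_-T^{-\gamma},\alpha_+].
\]
For $\gamma=0$ this set does not depend on $n$. The function $c_H/\eps$ is smooth and positive on $[3/4,1]$ and equals $2\pi$ at $H=1$. Hence, uniformly on $\Theta_n$,
\begin{equation}\label{eq:a}
a\asymp\eps,\qquad\text{and}\qquad a\sim2\pi\sigma^2\eps\quad\text{as }\eps\to0 .
\end{equation}

For $\tau>0$, let $\mathcal E_\tau$ be the experiment consisting of two independent observations
\[
\zeta\sim\N(\sigma^{-2},1/\tau),\qquad Y\sim\N(0,\sigma^2),\qquad \sigma\in[\sigma_-,\sigma_+].
\]
Define
\[
\mathcal R(\tau)=\inf_{p}\sup_\sigma E\bigl(p(\zeta,Y)-\sigma^{-2}\bigr)^2,
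\qquad K=\sup_{\tau>0}\tau^{2/3}\mathcal R(\tau).
\]
Since $0<\mathcal R(\tau)\le\min(\tau^{-1},\sigma_-^{-4})$, we have $0<K<\infty$. For $0<r<\infty$ put
\begin{equation}\label{eq:c}
c_1(r)=-\frac{\sqrt r\,(\pi+2r\log r)}{\sqrt\pi\,(1+r^2)},\qquad
c_2(r)=\frac{\sqrt{3r}\,(r\log^2r+\pi\log r-\pi^2r/4)}{\pi^{3/2}(1+r^2)},
\end{equation}
and let both functions vanish at $r=0$ and $r=\infty$. Set
\[
V(r)=\frac{1-c_1(r)^2}{1-c_1(r)^2-c_2(r)^2},\qquad V_*=\max_{r\in[0,\infty]}V(r).
\]
The appendix shows that $V$ is continuous on $[0,\infty]$ and that $V_*>4.98$. Thus $V_*^{2/3}>2.9$.

\begin{theorem}\label{thm:H}
With the infimum taken over all estimators based on $X^{(n)}$,
\[
\lim_{n\to\infty}T^{2/3}\inf_{\widehat H}\sup_{\theta\in\Theta_n}E_\theta(\widehat H-H)^2
=\Bigl(\frac3{4\pi^2}\Bigr)^{2/3}K\times
\begin{cases}1,&0\le\gamma<1/3,\\[1mm] V_*^{2/3},&1/3<\gamma<1.\end{cases}
\]
For $\gamma=1/3$, all limit points lie between these two values.
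\end{theorem}

\begin{theorem}\label{thm:sigma}
For every $\gamma\in[0,1)$, with $Y\sim\N(0,\sigma^2)$,
\[
\lim_{n\to\infty}\inf_{\widehat\sigma}\sup_{\theta\in\Theta_n}E_\theta(\widehat\sigma-\sigma)^2
=\inf_{s}\sup_{\sigma\in[\sigma_-,\sigma_+]}E\bigl(s(Y)-\sigma\bigr)^2>0 .
\]
\end{theorem}

The next theorem gives the range of the expansion in \cite{CSZ}. Its assumption $T(1-H_n)\to\infty$ says that the total informations $TI_{\sigma\sigma}$ and $TI^\perp_{HH}$ of that paper diverge.

\begin{theorem}\label{thm:LAN}
Fix $\sigma,\alpha>0$. Let $\theta_n=(\sigma,H_n,\alpha)$ with $H_n\to1$ and $T(1-H_n)\to\infty$. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item There are deterministic matrices $\varphi_n$ and vectors $\Xi_n\dto\N(0,I_3)$ under $P_{\theta_n}$ such that, for each $h\in\R^3$, the point $\theta_n+\varphi_nh$ eventually lies in $(0,\infty)\times(3/4,1)\times(0,\infty)$ and
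\[
\ell_n(\theta_n+\varphi_nh)-\ell_n(\theta_n)=h^\top\Xi_n-\tfrac12|h|^2+o_{P_{\theta_n}}(1).
\]
\item $T(1-H_n)^5\to\infty$.
\end{enumerate}
Under (ii), statement (i) holds whenever $\varphi_n^\top\mathcal F_n\varphi_n\to I_3$, where $\mathcal F_n$ is the Fisher information of $X^{(n)}$ at $\theta_n$.
\end{theorem}

The last condition is met by the inverse rate matrix of \cite{CSZ}, once its columns are scaled so that the three projected scores have unit variance. When (ii) fails, no other matrix can replace it.

These theorems rest on an expansion in nonlinear coordinates. Put
\[
\vt=(\log a,H,\log\alpha),\qquad b_1=b_2=a,\quad b_3=\alpha,\qquad D=\diag(D_1,D_2,D_3),\quad D_i=\sqrt{b_iT}.
\]
Call $(\theta_n)$ \emph{admissible} if $\theta_n\in\Theta_n$ eventually, for some choice of $\sigma_\pm,\alpha_\pm,\gamma$. Call it a \emph{boundary sequence} if, in addition,
\[
\eps_n\to0,\qquad T\eps_n\to\infty,\qquad \sigma_n\to\sigma_*,\qquad \alpha_n/a_n\to r\in[0,\infty].
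\]
Define
\begin{equation}\label{eq:I}
\I(r)=\Lambda\begin{pmatrix}1&0&c_1(r)\\0&1&c_2(r)\\c_1(r)&c_2(r)&1\end{pmatrix}\Lambda,
\qquad \Lambda=\diag\Bigl(\frac1{2\pi},\frac{2\pi}3,\frac12\Bigr)^{1/2}.
\end{equation}
This matrix is positive definite, and $(\I(r)^{-1})_{22}=3V(r)/(2\pi)$.

\begin{theorem}\label{thm:exp}
Let $(\theta_n)$ be a boundary sequence and put $Y_n=\alpha_nT^{\eps_n}\bar X$. There are statistics $\xi_n$ with $(\xi_n,Y_n)\dto\N(0,\I(r))\otimes\N(0,\sigma_*^2)$ under $P_{\theta_n}$ and with the following property. If $(\theta_n')$ is admissible, $\sigma_n'\to\sigma_*'$, and $z_n=D(\vt_n'-\vt_n)$ is bounded, then
\[
\ell_n(\theta_n')-\ell_n(\theta_n)=z_n^\top\xi_n-\frac12z_n^\top\I(r)z_n
+\log\frac{\sigma_*}{\sigma_*'}-\frac{Y_n^2}2\Bigl(\frac1{\sigma_*'^2}-\frac1{\sigma_*^2}\Bigr)+o_{P_{\theta_n}}(1).
\]
\end{theorem}

\begin{remark}
If $T\eps^3\to\infty$, then \eqref{eq:a} forces $\sigma_*'=\sigma_*$, and the last two terms vanish. So for $T^{-1/3}\ll\eps\lesssim T^{-1/5}$, the failure of LAN in Theorem~\ref{thm:LAN} is repaired by passing to $\vt$. At $\eps\asymp T^{-1/3}$ the limit contains a Gaussian scale experiment, which no change of coordinates removes.
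\end{remark}

\subsection{The basic matrices}
Write $f=f_\theta$. Let $\mathcal P$ be the complex span of $e^{iuk\Delta}$, $1\le k\le n$, with norm $\|\phi\|^2=\frac1{2\pi}\int_\R|\phi|^2f$. The map $e^{iuk\Delta}\mapsto X_{k\Delta}$ is an isometry. It sends $\mathcal P_0=\{\phi\in\mathcal P:\phi(0)=0\}$ onto the span of $U$.

Choose an orthonormal basis $\phi_1,\dots,\phi_{n-1}$ of $\mathcal P_0$ with real coefficients, and let $Z_n$ be the corresponding random vector. For real $g$, define the Hermitian matrix
\[
G(g)=\Bigl(\frac1{2\pi}\int_\R g\,\phi_j\overline{\phi_l}\,f\Bigr)_{j,l}.
\]
It is real when $g$ is even. Under $P_{\theta'}$ we have $Z_n\sim\N(0,G(f_{\theta'}/f_\theta))$.

The score symbols are $g_i(u)=\partial_{\vt_i}\log f(u)=\eta_i(u/b_i)$, where
\begin{equation}\label{eq:eta}
\eta_1(y)=\frac{\rho}{1+|y|^\rho},\qquad \eta_2(y)=-\frac{2\log|y|}{1+|y|^\rho},\qquad \eta_3(y)=-\frac2{1+y^2}.
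\end{equation}
With $G_i=G(g_i)$, the score and the Fisher information of $U$ are
\[
S_n(\vt)=\bigl(\tfrac12Q_n(G_i)\bigr)_i,\qquad \mathcal J_n(\vt)=\bigl(\tfrac12\tr(G_iG_j)\bigr)_{i,j}.
\]
We set $\xi_n=D^{-1}S_n(\vt)$ and $\I_n=D^{-1}\mathcal J_n(\vt)D^{-1}$.

\section{Preliminaries: quadratic forms and limit experiments}
The first lemma collects standard facts about Gaussian quadratic forms. Parts (b) and (c) are also the tools of \cite[Sections 3 and 5]{CSZ}.

\begin{lemma}\label{lem:Q}
Let $A$ and $A_n$ be real symmetric matrices.
\begin{enumerate}[label=(\alph*)]
\item $\Var Q_n(A)=2\|A\|_\F^2$, and $P(|Q_n(A)|>t\|A\|_\F)\le3e^{-t/4}$.
\item If $\|A_n\|_\op\to0$ and $\|A_n\|_\F\to c$, then $Q_n(A_n)\dto\N(0,2c^2)$.
\item If $\|A_n\|_\op\to0$ and $\|A_n\|_\F=O(1)$, the log-likelihood ratio of $\N(0,I+A_n)$ to $\N(0,I)$ at $Z_n$ is $\frac12Q_n(A_n)-\frac14\tr A_n^2+o_P(1)$.
\end{enumerate}
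\end{lemma}

\begin{proof}
In terms of the eigenvalues $x_j$ of $A$, we have $\log Ee^{sQ_n(A)}=\sum_j(-\frac12\log(1-2sx_j)-sx_j)$. For $|s|\|A\|_\op\le1/4$ this is at most $2s^2\|A\|_\F^2$, and it equals $s^2\|A\|_\F^2(1+O(|s|\|A\|_\op))$. This gives (a) and (b). The ratio in (c) is
\[
\tfrac12Q_n\bigl(A_n(I+A_n)^{-1}\bigr)+\tfrac12\sum_j\Bigl(\frac{x_j}{1+x_j}-\log(1+x_j)\Bigr),
\]
so (c) follows from (a) and Taylor's formula.
\end{proof}

We also use the following case of the asymptotic minimax theorem \cite[Chapter 7]{LC}.

\begin{lemma}\label{lem:minimax}
Let $(P_s)_{s\in S}$ be mutually absolutely continuous laws, and fix $s_0\in S$. Suppose that the process $(\mathrm dP_{n,s}/\mathrm dP_{n,s_0})_s$ under $P_{n,s_0}$ converges in finite-dimensional distributions to $(\mathrm dP_s/\mathrm dP_{s_0})_s$ under $P_{s_0}$. Then, for bounded $\psi:S\to\R$,
\[
\sup_{S'\subset S\text{ finite}}\ \liminf_{n}\ \inf_{\widehat\psi}\max_{s\in S'}E_{n,s}(\widehat\psi-\psi(s))^2
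\ \ge\ \inf_{\widehat\psi}\sup_{s\in S}E_s(\widehat\psi-\psi(s))^2 .
\]
\end{lemma}

\section{Analysis of the score functions}
In this section we compute the information in the increments and then split off the sample mean. We use two elementary properties of \eqref{eq:f}, valid for all $a,\alpha>0$ and $0<\rho<1$. On $(0,\infty)$,
\begin{equation}\label{eq:mono}
\mu\text{ and }f\text{ decrease},\qquad u\mu(u)\text{ and }u^3f(u)\text{ increase}.
\end{equation}
Also, for $|v|\le\pi/\Delta$ and $0<b\le\pi/\Delta$,
\begin{equation}\label{eq:alias}
\sum_{j\ne0}f\Bigl(v+\frac{2\pi j}\Delta\Bigr)\le2\mu(b)\sum_{j\ge1}\frac{\Delta^2}{\pi^2(2j-1)^2}=\frac{\Delta^2(\alpha^2+b^2)}4\,f(b).
\end{equation}
Elements of $\mathcal P$ have period $2\pi/\Delta$, so \eqref{eq:alias} controls the contribution of all frequencies beyond $\pi/\Delta$.

\subsection{A uniform bound for the reproducing kernel}
Put $k(u)=f(u)\sum_j|\phi_j(u)|^2$. This is the maximum of $f(u)|\phi(u)|^2$ over unit vectors $\phi\in\mathcal P_0$. The next two proofs adapt localization arguments for Christoffel functions; see M\'at\'e, Nevai and Totik \cite{MNT} and Lubinsky \cite{Lub}.

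\begin{lemma}\label{lem:kernel}
Let $\alpha T\ge1$, and let $\phi\in\mathcal P$ satisfy $\|\phi\|=1$. With an absolute constant $C$,
\[
f(u)|\phi(u)|^2\le
\begin{cases}
T\bigl(1+8(T|u|)^{-1/2}\bigr),&T|u|\ge1,\\
CT(T|u|)^{-\rho},&T|u|<1.
\end{cases}
\]
Moreover, $k(u)\le CT$ for all $u\neq0$.
\end{lemma}

\begin{proof}
Let $\psi(u)=\int e^{iut}\,\mathfrak m(\mathrm dt)$ for a complex measure $\mathfrak m$ on $[0,T']$. Then $\psi(u)/(\alpha+iu)=\int e^{iut}F(t)\dd t$, where $F(t)=\int_{s\ge t}e^{-\alpha(s-t)}\,\mathfrak m(\mathrm ds)$. The function $F$ vanishes for $t>T'$ and is a multiple of $e^{\alpha t}$ for $t<0$. The Cauchy--Schwarz inequality and Plancherel's formula give
\begin{equation}\label{eq:OU}
\frac{|\psi(u)|^2}{\alpha^2+u^2}\le\Bigl(T'+\frac{2\alpha}{\alpha^2+u^2}\Bigr)\|F\|_2^2,\qquad
\|F\|_2^2=\frac1{2\pi}\int\frac{|\psi(v)|^2}{\alpha^2+v^2}\dd v .
\end{equation}

Take $\psi=\phi E$, where $E(v)=t_0^{-1}\int_0^{t_0}e^{i(v-u_0)t}\dd t$, so that $T'=T+t_0$. We have $|E(v)|\le\min(1,2/(t_0|v-u_0|))$. By \eqref{eq:mono}, $\mu(u_0)/\mu(v)\le1+|v-u_0|/|u_0|$. Therefore
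\begin{equation}\label{eq:Fnorm}
\mu(u_0)\|F\|_2^2\le1+\frac2{t_0|u_0|}.
\end{equation}

For $T|u|\ge1$, choose $u_0=u$ and $t_0=xT$, where $x=(T|u|)^{-1/2}$. Since $2\alpha/(\alpha^2+u^2)\le1/|u|$,
\[
f(u)|\phi(u)|^2\le T(1+x+x^2)(1+2x)\le T(1+8x).
\]

For $T|u|<1$, choose $u_0=1/T$ and $t_0=T$. Then $|E(u)|\ge\sin1$ and $\mu(u)\le\mu(u_0)(T|u|)^{-\rho}$, and the bracket in \eqref{eq:OU} is at most $4T$. This gives the second bound. If also $\phi(0)=0$, then $\int F=0$. Using the form of $F$ and $\alpha T\ge1$, we get
\[
\frac{|\psi(u)|^2}{\alpha^2+u^2}\le u^2\Bigl(\int|tF(t)|\dd t\Bigr)^2\le Cu^2T^3\|F\|_2^2 .
\]
The second bound thus gains a factor $(Tu)^2$, and $k\le CT$ follows.
\end{proof}

Write $\|g\|_T^2=T\int_\R g^2$. Bessel's inequality gives $\|G(g)\|_\F^2\le\frac1{2\pi}\int g^2k$. Hence
\begin{equation}\label{eq:norms}
\|G(g)\|_\F\le C\|g\|_T,\qquad
\|G(g)\|_\op\le\sup_{|u|\ge1/T}|g(u)|+CT\int_{|u|<1/T}|g(u)|\dd u .
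\end{equation}

\subsection{The information in the increments}
\begin{lemma}\label{lem:trace}
Let $(\theta_n)$ be admissible, and let $b=b(n)$ be bounded with $bT\to\infty$. For real $g,\tilde g\in L^2(\R)$,
\[
\frac1{bT}\tr\bigl(G(g(\cdot/b))\,G(\tilde g(\cdot/b))\bigr)\to\frac1{2\pi}\int_\R g\tilde g .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:norms} and density, it is enough to treat indicators of compact intervals $J,J'$ that avoid $0$ and either coincide or have disjoint interiors. Put $G_J=G(\mathbf1_{bJ})$. Since $0\le G_J\le I$, Lemma~\ref{lem:kernel} gives
\[
\tr G_J^2\le\tr G_J\le(1+o(1))\,bT|J|/(2\pi).
\]
It suffices to prove the matching lower bound for $\tr G_J^2$. Indeed, the disjoint case then follows from $0\le\tr(G_JG_{J'})\le\tr(G_J-G_J^2)$.

Let $\mathsf K_u=\sum_j\overline{\phi_j(u)}\phi_j$. Then
\begin{equation}\label{eq:GJ}
\tr G_J^2=\frac1{2\pi}\int_{bJ}f(u)\|\mathbf1_{bJ}\mathsf K_u\|^2\dd u .
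\end{equation}
Fix $y$ in the interior of $J$ and put $u=by$. For a nonzero, nonnegative $\chi\in C_c^\infty(0,1)$, define
\[
\Phi(x)=\frac1n\sum_j\chi(j/n)e^{ixj\Delta},\qquad \phi(v)=(1-e^{iv\Delta})^2\Phi(v-u).
\]
Then $\phi\in\mathcal P_0$ for large $n$, and $\Phi(0)\to\int\chi$. The integral of $|\Phi|^2/(2\pi)$ over a period is asymptotic to $T^{-1}\int\chi^2$. Three summations by parts give $|\Phi(x)|\le C(T|x|)^{-3}$ for $|x|\le3\pi/(2\Delta)$.

Put $\Omega(v)=|1-e^{iv\Delta}|^4f(v)$. By \eqref{eq:mono},
\[
\Omega(v)\le C\,\Omega(u)\bigl(1+(v-u)^4/b^4\bigr),\qquad |v|\le\pi/\Delta .
\]
Fix a small $c>0$. The part of $[-\pi/\Delta,\pi/\Delta]$ where $|v-u|>cb$ contributes $O(\Omega(u)T^{-6}b^{-5})=o(\Omega(u)/T)$ to $\|\phi\|^2$. By \eqref{eq:alias}, the region $|v|>\pi/\Delta$ also contributes $o(\Omega(u)/T)$. On $|v-u|\le cb$ we have $\Omega(v)/\Omega(u)=1+O(c)$. Since $c$ is arbitrary,
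\[
\|\phi\|^2\sim\frac{\Omega(u)}T\int\chi^2,\qquad \|\mathbf1_{(bJ)^c}\phi\|=o(\|\phi\|).
\]

The identity $\phi(u)=\langle\phi,\mathsf K_u\rangle$ now gives
\[
|\phi(u)|\le\|\phi\|\,\|\mathbf1_{bJ}\mathsf K_u\|+o(\|\phi\|)\,\|\mathsf K_u\| .
\]
Here $f(u)|\phi(u)|^2=\Omega(u)\Phi(0)^2$ and $f(u)\|\mathsf K_u\|^2=k(u)\le CT$. Hence
\[
\liminf_n T^{-1}f(u)\|\mathbf1_{bJ}\mathsf K_u\|^2\ge\Bigl(\int\chi\Bigr)^2\Big/\int\chi^2 .
\]
The right side can be made arbitrarily close to $1$. Fatou's lemma in \eqref{eq:GJ} completes the proof.
\end{proof}

\begin{proposition}\label{prop:info}
Along a boundary sequence, $\I_n\to\I(r)$.
\end{proposition}

\begin{proof}
The profiles \eqref{eq:eta} converge in $L^2(\R)$ as $\rho\to1$. For $0<r<\infty$, \eqref{eq:norms} and Lemma~\ref{lem:trace} with $b=a$ show that the limit is the Gram matrix, in $L^2((0,\infty),\mathrm dy/2\pi)$, of
\begin{equation}\label{eq:gram}
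\frac1{1+y},\qquad-\frac{2\log y}{1+y},\qquad-\frac{2r^{3/2}}{r^2+y^2}.
\end{equation}
The appendix shows that this matrix is $\I(r)$.

For $r\in\{0,\infty\}$, the diagonal blocks follow from Lemma~\ref{lem:trace} with $b=a$ and $b=\alpha$. In the remaining entries, \eqref{eq:norms} lets us replace the profiles by bounded functions of compact support. For $g\ge0$ we have $|\tr(G(g)G(\tilde g))|\le\|\tilde g\|_\infty\tr G(g)\le CT\|\tilde g\|_\infty\int g$. The resulting traces are therefore $O(T\min(a,\alpha))=o(D_1D_3)$.
\end{proof}

\subsection{The sample mean}
Adenstedt \cite{Ade} studied the efficiency of the sample mean under long memory with a fixed exponent. We need a related statement as $H\to1$.

\begin{lemma}\label{lem:mean}
Let $(\theta_n)$ be admissible with $\eps\to0$, and put $v_n=\sigma\alpha^{-1}T^{-\eps}$. Then
\[
\Var\bar X\sim v_n^2,\qquad \Var\bigl(E[\bar X\mid U]\bigr)=o(v_n^2).
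\]
\end{lemma}

\begin{proof}
The mean corresponds to $\bar\phi(u)=n^{-1}\sum_ke^{iuk\Delta}$. Let $B=\{|u|\le\sqrt\eps/T\}$. On $B$, both $\bar\phi$ and $(\alpha^2+u^2)/\alpha^2$ tend to $1$ uniformly. Since $\eps^\eps\to1$,
\[
\|\mathbf1_B\bar\phi\|^2\sim\frac1{\pi\alpha^2}\Bigl(\frac{\sqrt\eps}T+\frac{\sigma^2c_H}{2\eps}\Bigl(\frac{\sqrt\eps}T\Bigr)^{2\eps}\Bigr)\sim v_n^2 .
\]
The integral of $|\bar\phi|^2/(2\pi)$ over a period equals $1/T$. By \eqref{eq:mono} and \eqref{eq:alias},
\[
\|\mathbf1_{B^c}\bar\phi\|^2\le\frac CTf\Bigl(\frac{\sqrt\eps}T\Bigr)\le\frac C{\alpha^2}\bigl(T^{-1}+\sqrt\eps\,T^{-2\eps}\bigr)=o(v_n^2).
\]
This proves the first claim. For a unit vector $\phi\in\mathcal P_0$, Lemma~\ref{lem:kernel} gives $\|\mathbf1_B\phi\|^2\le C\sqrt\eps$. Thus
\[
|\langle\phi,\bar\phi\rangle|\le\|\mathbf1_B\phi\|\,\|\bar\phi\|+\|\mathbf1_{B^c}\bar\phi\|=o(v_n)
\]
uniformly in $\phi$, which is the second claim.
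\end{proof}

\section{The likelihood near $H=1$ via matrix expansions}
\subsection{Matrix expansion of the likelihood ratio}
Put $\lambda=\log(|u|/a)$, $w=(1+e^{\rho\lambda})^{-1}$ and $q=\alpha^2/(\alpha^2+u^2)$. For an increment $\delta$ of $\vt$, formula \eqref{eq:f} gives $f_{\vt+\delta}/f_\vt=F_1F_2$, where
\begin{equation}\label{eq:ratio}
F_1=1-w+we^{(\rho+2\delta_2)\delta_1-2\delta_2\lambda},\qquad F_2=\bigl(1-q+qe^{2\delta_3}\bigr)^{-1}.
\end{equation}
Let $R(\delta)=G(F_1F_2)-I$.

Along a boundary sequence, put $L=\log(aT)$ and $\nu=\max_iD_i^{-1}$. We write $O^*(x)$ for a quantity bounded by $CL^Cx$. Since $aT\to\infty$ and eventually $\alpha T\ge\alpha_-(aT)^{1-\gamma}$, we have $O^*(\nu)=o(1)$.

\begin{lemma}\label{lem:R}
Along a boundary sequence, $\|G_i\|_\op=O^*(1)$. Uniformly over $|D\delta|\le L^3$ with $H+\delta_2<1$,
\[
\|\partial_iR(\delta)-G_i\|_\F=O^*(\nu D_i),\qquad
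\Bigl\|R(\delta)-\sum_i\delta_iG_i\Bigr\|_\F=O^*(\nu),\qquad \|R(\delta)\|_\op=O^*(\nu).
\]
\end{lemma}

\begin{proof}
Let $\bar w=w(1+\lambda^2)e^{2|\lambda|/L}$. Scaling gives $\|\bar w\|_T\le CD_1$ and $\|q\|_T\le CD_3$. Since $\lambda=\log(T|u|)-L$, we also have, for large $n$,
\[
\bar w(u)\le CL^2\bigl(1+(T|u|)^{-1/4}\bigr).
\]
Consequently $\|\bar wq\|_T=O^*(\min(D_1,D_3))$. The bound on $\|G_i\|_\op$ follows from \eqref{eq:norms}, because $|g_1|+|g_2|\le C\bar w$ and $|g_3|\le2$.

In the stated range, $|\delta|=O^*(\nu)\le1/L$. The first and second $\delta$-derivatives of $F_1$ are therefore bounded by $C\bar w$, and those of $F_2$ by $Cq$. Also $F_1\le1+C\bar w$ and $F_2\le C$. By \eqref{eq:norms},
\[
\|\partial_i\partial_jR\|_\F=O^*(\min(D_i,D_j)).
\]
Integrating once and then twice along the segment from $0$ to $\delta$ gives the first two estimates. The third follows from the second and the bound on $\|G_i\|_\op$.
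\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Proposition~\ref{prop:info}, Lemma~\ref{lem:R} and Lemma~\ref{lem:Q}(b) give $\xi_n\dto\N(0,\I(r))$. By Lemma~\ref{lem:Q}(c), the log-likelihood ratio of $U$ is
\[
z_n^\top\xi_n-\tfrac12z_n^\top\I(r)z_n+o_P(1).
\]
In particular, the two laws of $U$ are mutually contiguous.

By \eqref{eq:a}, $|\eps'-\eps|\le C\min(\eps,(T\eps)^{-1/2})\le CT^{-1/3}$. Hence $\alpha'T^{\eps'}\sim\alpha T^\eps$. Apply Lemma~\ref{lem:mean} to both sequences. Given $U$, the variable $Y_n$ is Gaussian, and its conditional variance tends to $\sigma_*^2$ under $\theta_n$ and to $\sigma_*'^2$ under $\theta_n'$. Each conditional mean is a function of $U$ that tends to zero in probability under its own law. By contiguity, both do so under $P_{\theta_n}$.

The ratio of the conditional densities now gives the last two terms of the expansion. Joint convergence holds because $Y_n-E[Y_n\mid U]$ is independent of $U$.
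\end{proof}

\subsection{Separation of distant parameters}
We next show that parameters outside the range of Theorem~\ref{thm:exp} can be distinguished. We use filtered variations, in the spirit of Istas and Lang \cite{IL}.

Let $m$ range over the powers of $2$ with $1\le m\Delta\le T/10$, and put $\beta=1/(m\Delta)$. Let $l$ range over the numbers $\lfloor j/(T\Delta)\rfloor$ with integer $0\le j\le T^2/10$. There are $O(T^2\log T)$ pairs $(m,l)$. Define
\[
A_{m,k}=\frac1m\sum_{j=k}^{k+m-1}\bigl(X_{j\Delta}-2X_{(j+m)\Delta}+X_{(j+2m)\Delta}\bigr),\qquad
\widehat\Gamma_{m,l}=\frac1{\lfloor n/2\rfloor}\sum_{k=1}^{\lfloor n/2\rfloor}A_{m,k}A_{m,k+l},
\]
and let $\Gamma_{m,l}(\theta)=E_\theta\widehat\Gamma_{m,l}$. Then
\begin{equation}\label{eq:Gamma}
\frac{\Gamma_{m,l}(\theta)}{\beta f(\beta)}=\frac1{2\pi}\int_\R\cos(vl/m)\,\omega_m(v)\frac{f(\beta v)}{f(\beta)}\dd v,
\qquad \omega_m(v)=\frac{16\sin^6(v/2)}{m^2\sin^2(v/(2m))}.
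\end{equation}
Since $m\ge1/\Delta\to\infty$, we have $\omega_m(v)\to\omega(v)=64v^{-2}\sin^6(v/2)$. By \eqref{eq:mono}, for $|v|\le\pi m$,
\begin{equation}\label{eq:dom}
\omega_m(v)\Bigl(1+\frac{f(\beta v)}{f(\beta)}\Bigr)\le C\min(|v|,v^{-2}).
\end{equation}
By \eqref{eq:alias}, the region $|v|>\pi m$ contributes $o(1)$ to \eqref{eq:Gamma}.

Fold the integral in \eqref{eq:Gamma} onto $[-\pi m,\pi m]$. Parseval's identity, \eqref{eq:alias} and \eqref{eq:dom} give $\sum_{l\in\mathbb Z}\Gamma_{m,l}^2\le Cm\beta^2f(\beta)^2$. Wick's formula bounds $\Var\widehat\Gamma_{m,l}$ by $2/\lfloor n/2\rfloor$ times this sum. Thus, uniformly on $\Theta_n$,
\begin{equation}\label{eq:var}
\Var_\theta\widehat\Gamma_{m,l}\le C\varsigma_m(\theta)^2,\qquad \varsigma_m(\theta)=f_\theta(\beta)\sqrt{\beta/T}.
\end{equation}
Put
\[
d(\theta,\theta')=\max_{m,l}\frac{|\Gamma_{m,l}(\theta)-\Gamma_{m,l}(\theta')|}{\varsigma_m(\theta)+\varsigma_m(\theta')}.
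\]

\begin{lemma}\label{lem:sep}
Let $(\theta_n)$ and $(\theta_n')$ be admissible. Put $d_n=d(\theta_n,\theta_n')$ and $\delta=\vt_n'-\vt_n$.
\begin{enumerate}[label=(\alph*)]
\item If $d_n=o(\sqrt{\alpha T})$, then $\alpha'/\alpha\to1$.
\item If also $aT\to\infty$ and $d_n=o(\sqrt{aT})$, then $|D\delta|=O(1+d_n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We pass to subsequences freely.

\emph{Step 1: consistency.} Let $b=\alpha$, or under (b) let $b\in\{a,\alpha\}$. Choose $m$ with $\beta\asymp b$. The function $f_\theta(\beta v)/f_\theta(\beta)$ converges to
\[
\bar f(v)=\frac{1-w+w|v|^{-\rho}}{q+(1-q)v^2},
\]
where in this step $w,q,\rho$ denote the limits of $w(\beta),q(\beta),\rho_n$. Define $\bar f'$ in the same way from $\theta'$, and let $c=\lim f_\theta(\beta)/(f_\theta(\beta)+f_{\theta'}(\beta))$.

Every $t\ge0$ is a limit of available ratios $l/m$. Since $d_n=o(\sqrt{\beta T})$, dominated convergence in \eqref{eq:Gamma} gives
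\[
\int_\R\cos(tv)\,\omega(v)\bigl(c\bar f(v)-(1-c)\bar f'(v)\bigr)\dd v=0\qquad\text{for all }t\ge0 .
\]
By Fourier uniqueness and continuity, $c\bar f=(1-c)\bar f'$ on $(0,\infty)$. Taking $v=1$ gives $c=1/2$. Therefore
\[
(1-w+wv^{-\rho})\bigl(q'+(1-q')v^2\bigr)=(1-w'+w'v^{-\rho'})\bigl(q+(1-q)v^2\bigr).
\]
The terms with exponents $0$ and $2$ give $w=w'$ and $(1-w)(q-q')=0$. The terms with negative exponents give $w(q-q')=0$. Hence $q=q'$, and then $\rho=\rho'$ if $w>0$.

For $b=\alpha$ we have $0<q<1$, so $\alpha'/\alpha\to1$. For $b=a$ we have $0<w<1$, so $H'-H\to0$ and $a'/a\to1$. This proves (a), and shows that $\delta\to0$ under (b).

\emph{Step 2: the rate.} Suppose that $|D\delta|/(1+d_n)\to\infty$ and that $D\delta/|D\delta|\to y$, a unit vector. Take $b$ and $\beta$ as above, and let $b_i/\beta\to x_i\in[0,\infty]$.

By \eqref{eq:ratio}, at $u=\beta$ and uniformly in $s\in[0,1]$,
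\[
f_{\vt+s\delta}(\beta)/f_\vt(\beta)=(1+o(1))\bigl(1-w+we^{-2s\delta_2\lambda}\bigr).
\]
The last factor is monotone in $s$ and equals $1$ at $s=0$. It tends to $1$ at $s=1$, because $c=1/2$. So both factors in \eqref{eq:ratio} tend to $1$ uniformly in $s$, and $f_{\vt+s\delta}(\beta v)/f_\vt(\beta)\to\bar f(v)$.

Differentiation along the segment gives
\begin{equation}\label{eq:diff}
\frac{\Gamma_{m,l}(\theta')-\Gamma_{m,l}(\theta)}{\varsigma_m(\theta)|D\delta|}
=\frac1{2\pi}\int_0^1\!\!\int_\R\cos(vl/m)\,\omega_m(v)\frac{f_{\vt+s\delta}(\beta v)}{f_\vt(\beta)}\sum_i\frac{D_i\delta_i}{|D\delta|}\,\Psi_i(s,v)\dd v\dd s,
\end{equation}
where $\Psi_i(s,v)=(\beta/b_i)^{1/2}g_i(\beta v;\vt+s\delta)$. There are three cases.
\begin{itemize}
\item If $0<x_i<\infty$, then $\Psi_i\to x_i^{-1/2}\eta_i(v/x_i)$.
\item If $x_i=\infty$, then $\Psi_i\to0$, because $|\eta_i(t)|\le C(1+|t|^{-1/4})$.
\item If $x_i=0$, then $\Psi_i\to0$, because $|\eta_i(t)|\le C|t|^{-3/4}$. For $i=1,2$ this bound is available since $\beta\le1$ forces $a\to0$, and hence $\rho\to1$.
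\end{itemize}
In every case $|\Psi_i|\le C(1+|v|^{-3/4})$. By \eqref{eq:dom} and \eqref{eq:alias}, we may pass to the limit in \eqref{eq:diff}. The left side tends to zero, so Fourier uniqueness gives
\[
\sum_{i:\,0<x_i<\infty}y_ix_i^{-1/2}\eta_i(v/x_i)=0\qquad\text{for all }v>0 .
\]
The three profiles decay at different rates at infinity. Hence $y_i=0$ whenever $b_i\asymp b$. Using both $b=a$ and $b=\alpha$ gives $y=0$, a contradiction.
\end{proof}

\subsection{The range of the LAN expansion}
\begin{proof}[Proof of Theorem~\ref{thm:LAN}]
The sequence $(\theta_n)$ is a boundary sequence with $r=\infty$.

\emph{(i) implies (ii).} It is enough to prove (ii) along a further subsequence of any subsequence. The parameter constraint in (i), applied to all multiples of $h$, gives $\varphi_nh=(o(1),o(\eps),o(1))$. So the alternatives are admissible and their volatilities tend to $\sigma$.

LAN implies contiguity. Hence $d(\theta_n,\theta_n+\varphi_nh)$ is bounded, since otherwise \eqref{eq:var} and Chebyshev's inequality would give consistent tests along a subsequence. Let $\delta(h)$ be the corresponding increment of $\vt$. By Lemma~\ref{lem:sep}, $D\delta(h)$ is bounded. We may assume that $D\delta(h)\to z(h)$ for the six vectors $h=\pm e_j$.

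Comparing the covariances of the Gaussian limits in (i) and in Theorem~\ref{thm:exp} gives
\[
z(h)^\top\I(\infty)z(h')=h^\top h'
\]
for these vectors. Thus $z(-e_j)=-z(e_j)$, and the $z(e_j)$ form a basis of $\R^3$. Choose $j$ with $z_2(e_j)\ne0$. Write $\varphi_ne_j=(s,t,x)$ and $\delta^\pm=\delta(\pm e_j)$. Then $|t|\asymp(T\eps)^{-1/2}$.

We compute the second difference of $\rho\log a=\log(\sigma^2c_H)$ at the points $\theta_n\pm\varphi_ne_j$ in two ways. The left side gives
\[
\rho(\delta_1^++\delta_1^-)+2t(\delta_1^+-\delta_1^-)=o\bigl((T\eps)^{-1/2}\bigr).
\]
Since $\log(c_H/\eps)$ is smooth, the right side gives, for large $n$,
\[
2\log(1-s^2/\sigma^2)+\log(1-t^2/\eps^2)+O(t^2)\le-\frac{t^2}{2\eps^2}.
\]
Hence $(T\eps^3)^{-1}=o((T\eps)^{-1/2})$, which is (ii).

\emph{(ii) implies (i).} Complete the basis of $\mathcal P_0$ to an orthonormal basis of $\mathcal P$ by a vector $\phi_0$. This adds one row and one column to $G_i$, with squared Frobenius norm at most $2\|g_i\phi_0\|^2$. For $i=1,3$ this quantity is bounded. For $i=2$, Lemma~\ref{lem:kernel} and (ii) give
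\[
\|g_2\phi_0\|^2\le CL^2+C\int_0^1y^{-\rho}\log^2y\dd y\le C(L^2+\eps^{-3})=o(aT).
\]
So the information of $X^{(n)}$ in the coordinates $\vt$, normalized by $D$, also tends to $\I(\infty)$. In particular $\mathcal F_n$ is eventually invertible.

Let $\varphi_n^\top\mathcal F_n\varphi_n\to I_3$, and put $B_n=D\,\frac{\partial\vt}{\partial\theta}(\theta_n)\,\varphi_n$. Then $B_n$ is bounded and $B_n^\top\I(\infty)B_n\to I_3$. Write $\varphi_nh=(s,t,x)$. We have $\partial_\sigma\log a\asymp1$ and $\partial_H\log a=O(1/\eps)$, so
\[
x=O(T^{-1/2}),\qquad t=O\bigl((T\eps)^{-1/2}\bigr)=o(\eps),\qquad s=O\bigl((T\eps^3)^{-1/2}\bigr)=o(1).
\]
On the segment from $\theta_n$ to $\theta_n+\varphi_nh$, we have $\partial_H^2\log a=O(\eps^{-2})$, and the other second derivatives of $\log a$ are bounded. Taylor's formula yields
\[
D\delta(h)=B_nh+O\Bigl(\frac{\sqrt{T\eps}}{T\eps^3}+T^{-1/2}\Bigr)=B_nh+o(1).
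\]
Theorem~\ref{thm:exp} now gives (i) with $\Xi_n=B_n^\top\xi_n$.
\end{proof}

\section{The minimax risk}
To a parameter with $r=\alpha/a$ we attach the precision $\tau=a^3T/(6\pi V(r))$. With $\kappa(r)=(3V(r)/(4\pi^2))^{2/3}$, this definition gives
\begin{equation}\label{eq:kappa}
T^{2/3}\Bigl(\frac a{2\pi}\Bigr)^2=\kappa(r)\tau^{2/3},\qquad T^{2/3}\,\frac{3V(r)}{2\pi aT}=\kappa(r)\tau^{-1/3}.
\end{equation}

\subsection{The lower bounds}
We embed $\mathcal E_\tau$ in the model. Fix $\tau>0$ and $r\in(0,\infty]$, allowing $r<\infty$ only if $\gamma>1/3$. Put $a_0=(6\pi V(r)\tau/T)^{1/3}$. Let $\alpha_0=ra_0$ if $r<\infty$, and $\alpha_0=(\alpha_-+\alpha_+)/2$ otherwise. Fix $\sigma_0\in(\sigma_-,\sigma_+)$ and set
\[
\vt_0=\Bigl(\log a_0,\ 1-\frac{a_0}{2\pi\sigma_0^2},\ \log\alpha_0\Bigr),\qquad
z_*=\frac{\I(r)^{-1}e_2}{\sqrt{(\I(r)^{-1})_{22}}}.
\]
For $\sigma\in(\sigma_-,\sigma_+)$, with $D$ evaluated at $\vt_0$, define
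\[
\vt_{n,\sigma}=\vt_0-\sqrt\tau\,(\sigma^{-2}-\sigma_0^{-2})\,D^{-1}z_* .
\]
The Hurst index of this point is exactly $1-a_0/(2\pi\sigma^2)$. Its value of $a$ is asymptotic to $a_0$, so its volatility $(a^\rho/c_H)^{1/2}$ tends to $\sigma$. The point therefore belongs to $\Theta_n$ for large $n$.

Since $z_*^\top\I(r)z_*=1$, Theorem~\ref{thm:exp} shows that the likelihood ratios of this family converge to those of $\mathcal E_\tau$. Every estimator $\widehat H$ gives the estimator $2\pi(1-\widehat H)/a_0$ of $\sigma^{-2}$. Risks of bounded rules in $\mathcal E_\tau$ are continuous in $\sigma$, so omitting the endpoints $\sigma_\pm$ does not change $\mathcal R(\tau)$. Lemma~\ref{lem:minimax} and \eqref{eq:kappa} give
\[
\liminf_nT^{2/3}\inf_{\widehat H}\sup_{\Theta_n}E_\theta(\widehat H-H)^2\ge\kappa(r)\tau^{2/3}\mathcal R(\tau).
\]
Taking the supremum over $\tau$ and the permitted $r$ proves the lower bounds in Theorem~\ref{thm:H}.

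The same family bounds the limiting risk for $\sigma$ from below by its minimax risk in $\mathcal E_\tau$. As $\tau\to0$, the law of $\sqrt\tau\,\zeta$ tends to $\N(0,1)$ in total variation, uniformly in $\sigma$. This proves the lower bound in Theorem~\ref{thm:sigma}.

\subsection{A preliminary estimator and a scoring step}
The contrast $\max_{m,l}|\widehat\Gamma_{m,l}-\Gamma_{m,l}(\theta)|/\varsigma_m(\theta)$ is continuous in $\theta$. Fix a countable dense subset of $\Theta_n$, and let $\widetilde\theta$ be its first point at which the contrast is within $1$ of the infimum.

By \eqref{eq:var}, Lemma~\ref{lem:Q}(a) and a union bound, the contrast at the true parameter is at most $\log^2T$ on an event $\mathcal A_n$ of probability at least $1-T^{-2}$. This holds for large $n$, uniformly on $\Theta_n$. On $\mathcal A_n$ we have $d(\theta,\widetilde\theta)\le1+\log^2T$. Lemma~\ref{lem:sep} applies to arbitrary sequences, so its conclusions are uniform. Thus, on $\mathcal A_n$,
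\begin{equation}\label{eq:prelim}
\widetilde\alpha/\alpha=1+o(1),\qquad
|D(\widetilde\vt-\vt)|\le C\log^2T\quad\text{if }\max(a,\widetilde a)\ge T^{-1/2}.
\end{equation}
When only $\widetilde a\ge T^{-1/2}$, the lemma is applied with the two parameters interchanged.

We next use Le Cam's discretized one-step method \cite[Section 5.7]{vdV}. Round each coordinate of $\widetilde\vt$ down to $T^{-1}\mathbb Z$, and call the result $\vt^\circ$. Put
\[
\check\vt=\vt^\circ+\mathcal J_n(\vt^\circ)^{-1}S_n(\vt^\circ),
\]
with $\check\vt=\vt^\circ$ if the matrix is singular. Let $\check H$ be the second coordinate of $\check\vt$.

\begin{lemma}\label{lem:step}
Along a boundary sequence with $a\ge T^{-1/2}$, there are events $\mathcal A_n'\subset\mathcal A_n$ of probability at least $1-2T^{-2}$ on which
\[
D(\check\vt-\vt)=\I_n^{-1}\xi_n+O^*(\nu).
\]
\end{lemma}

\begin{proof}
Here $L\asymp\log T$. Fix a grid point $\vt+\delta$ in the range of Lemma~\ref{lem:R}. Put $R=R(\delta)$ and $B_i=(I+R)^{-1}\partial_iR\,(I+R)^{-1}$. Differentiating the Gaussian log-likelihood gives
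\[
S_{n,i}(\vt+\delta)=\tfrac12Q_n(B_i)-\tfrac12\tr(B_iR),\qquad
\mathcal J_{n,ij}(\vt+\delta)=\tfrac12\tr(B_i\,\partial_jR).
\]
Lemma~\ref{lem:R} and $\|G_i\|_\F=O(D_i)$ imply $\|B_i-G_i\|_\F=O^*(\nu D_i)$.

There are $O(T^3)$ such grid points. By Lemma~\ref{lem:Q}(a) with $t=\log^2T$, outside an event of probability $T^{-2}$ we have $\xi_n=O^*(1)$, and $Q_n(B_i-G_i)=O^*(\nu D_i)$ at all of them. Then
\[
D^{-1}S_n(\vt+\delta)=\xi_n-\I_nD\delta+O^*(\nu),\qquad
D^{-1}\mathcal J_n(\vt+\delta)D^{-1}=\I_n+O^*(\nu).
\]
On $\mathcal A_n$, \eqref{eq:prelim} shows that $\vt^\circ$ is one of these points. Since $\I_n\to\I(r)$, substitution proves the claim.
\end{proof}

\subsection{The upper bounds}
\begin{proof}[Completion of the proof of Theorem~\ref{thm:H}]
Fix $N>1$. There is a continuous function $p:(0,\infty)\times\R^2\to[\sigma_+^{-2},\sigma_-^{-2}]$ such that $p(\tau,\cdot,\cdot)$ has maximal risk at most $\mathcal R(\tau)+1/N$ in $\mathcal E_\tau$, for all $\tau\in[1/N,N]$.

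To construct it, note that for each $\tau$ the densities in $\mathcal E_\tau$ have a common integrable majorant. A nearly minimax rule can therefore be chosen continuous. The laws are continuous in $\tau$ in total variation, uniformly in $\sigma$, so this rule stays nearly minimax for nearby $\tau$. Combine finitely many such rules by a partition of unity in $\tau$, and use convexity of the loss.

Since $p$ is bounded, it follows that
\begin{equation}\label{eq:rule}
\tau^{2/3}\sup_\sigma E\bigl(p(\tau,\zeta,Y)-\sigma^{-2}\bigr)^2\le K+CN^{-1/3},\qquad 0<\tau\le N .
\end{equation}
Define
\[
\widetilde\tau=\frac{\widetilde a^3T}{6\pi V(\widetilde\alpha/\widetilde a)},\qquad
\widetilde\zeta=\frac{2\pi(1-\check H)}{\widetilde a},\qquad
\widetilde Y=\widetilde\alpha\bar X,\qquad
H^\dagger=1-\frac{\widetilde a}{2\pi}\,p(\widetilde\tau,\widetilde\zeta,\widetilde Y).
\]
Our estimator is the projection onto $[3/4,1]$ of
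\[
\begin{cases}
\widetilde H,&\widetilde a\notin[T^{-2/5},T^{-1/4}],\\
\check H,&\widetilde a\in[T^{-2/5},T^{-1/4}],\ \widetilde\tau>N,\\
H^\dagger,&\widetilde a\in[T^{-2/5},T^{-1/4}],\ \widetilde\tau\le N .
\end{cases}
\]
We bound its normalized risk along an arbitrary sequence $\theta_n\in\Theta_n$, passing to subsequences. Events of probability $O(T^{-2})$ contribute $o(1)$.

Consider the first branch on $\mathcal A_n$. If $\widetilde a<T^{-2/5}$, then \eqref{eq:prelim} and \eqref{eq:a} show that $\eps$ and $\widetilde\eps$ are both $O(T^{-2/5})$. If $\widetilde a>T^{-1/4}$, then $|\widetilde H-H|=O(T^{-3/8}\log^2T)$. In both cases the error is $o(T^{-1/3})$.

The other branches occur on $\mathcal A_n$ only if $\frac12T^{-2/5}\le a\le2T^{-1/4}$. We may therefore assume that $(\theta_n)$ is a boundary sequence in this range, and that its precision $\tau_n$ tends to some $\tau\in[0,\infty]$. On $\mathcal A_n'$ we have $\widetilde a/a\to1$ and $\widetilde\tau/\tau_n\to1$ uniformly. For large $n$, the second branch thus requires $\tau\ge N$, and the third requires $\tau\le N$.

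For the second branch, Lemma~\ref{lem:step}, Proposition~\ref{prop:info} and \eqref{eq:kappa} give
\[
\limsup_nT^{2/3}E\bigl[(\check H-H)^2;\mathcal A_n'\bigr]\le\kappa(r)\tau^{-1/3}\le\kappa(r)N^{-1/3}.
\]
For the third branch, \eqref{eq:a} and \eqref{eq:kappa} give, uniformly on $\mathcal A_n'$,
\[
T^{2/3}(H^\dagger-H)^2=\kappa(r)\tau^{2/3}\bigl(p(\widetilde\tau,\widetilde\zeta,\widetilde Y)-\sigma_*^{-2}\bigr)^2+o(1).
\]
If $\tau=0$, this tends to zero. If $\tau>0$, then Lemma~\ref{lem:step}, Theorem~\ref{thm:exp} and $T^\eps\to1$ yield
\[
(\widetilde\zeta,\widetilde Y)\dto\N(\sigma_*^{-2},1/\tau)\otimes\N(0,\sigma_*^2).
\]
The function $p$ is bounded and continuous, so \eqref{eq:rule} bounds the limiting expectation.

The limiting normalized risk is therefore at most $\kappa(r)(K+CN^{-1/3})$, and it is zero if $\tau=\infty$. We always have $V(r)\le V_*$. If $\gamma<1/3$ and $\tau<\infty$, then $a=O(T^{-1/3})$ forces $r=\infty$, so $V(r)=1$. Letting $N\to\infty$ completes the proof.
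\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:sigma}]
Let $s:\R\to[\sigma_-,\sigma_+]$ be a continuous, nearly minimax rule for one $\N(0,\sigma^2)$ observation. Use $\widetilde\sigma$ if $\widetilde a>T^{-1/4}$, and $s(\widetilde Y)$ otherwise.

In the first case, on $\mathcal A_n$, we have $\widetilde a/a\to1$ and $|\widetilde H-H|=O(T^{-3/8}\log^2T)=o(\eps)$. Since $\sigma^2=a^\rho/c_H$, the error tends to zero uniformly.

The second case occurs on $\mathcal A_n$ only if $a\le2T^{-1/4}$. Along any such sequence with $\sigma_n\to\sigma_*$, Lemma~\ref{lem:mean} and \eqref{eq:prelim} give $\widetilde Y\dto\N(0,\sigma_*^2)$. So the limiting risk is at most the maximal risk of $s$.
\end{proof}

\section{Concluding summary}
For fixed $\sigma$ and $\alpha$, the mfOU experiment passes through three regimes as $H\to1$:
\[
\begin{array}{lcl}
1-H\gg T^{-1/5}&\longrightarrow&\text{LAN in }(\sigma,H,\alpha),\\[1mm]
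T^{-1/3}\ll1-H\lesssim T^{-1/5}&\longrightarrow&\text{LAN in }\vt,\text{ but for no rate matrix in }(\sigma,H,\alpha),\\[1mm]
1-H\asymp T^{-1/3}&\longrightarrow&\text{a Gaussian shift together with one scale observation}.
\end{array}
\]
The scale of the last regime determines the minimax risk for $H$ over $\Theta_n$. The drift affects that risk only when $\alpha$ may be as small as the crossover frequency $a\asymp T^{-1/3}$. In that case its score remains correlated with the other two, and the constant grows by the factor $V_*^{2/3}$ for $1/3<\gamma<1$. We have not determined the constant for $\gamma=1/3$, and we do not treat $\gamma\ge1$.

\appendix
\section{Evaluation of the information matrix}
Expanding $\int_0^\infty y^s(1+y)^{-2}\dd y=\pi s/\sin(\pi s)$ at $s=0$ gives
\[
\int_0^\infty\frac{\mathrm dy}{(1+y)^2}=1,\qquad
\int_0^\infty\frac{\log y}{(1+y)^2}\dd y=0,\qquad
\int_0^\infty\frac{\log^2y}{(1+y)^2}\dd y=\frac{\pi^2}3 .
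\]
Also $\int_0^\infty r^3(r^2+y^2)^{-2}\dd y=\pi/4$. For $-1<s<0$, partial fractions give
\[
(1+r^2)\int_0^\infty\frac{y^s\dd y}{(1+y)(r^2+y^2)}
=-\frac\pi{\sin(\pi s)}+\frac{\pi r^{s-1}}{2\cos(\pi s/2)}+\frac{\pi r^s}{2\sin(\pi s/2)} .
\]
The left side is analytic near $s=0$. The right side equals
\[
\Bigl(\log r+\frac\pi{2r}\Bigr)+s\Bigl(\frac{\log^2r}2+\frac{\pi\log r}{2r}-\frac{\pi^2}8\Bigr)+O(s^2).
\]
These formulas show that the Gram matrix of \eqref{eq:gram} is \eqref{eq:I}, with the correlations \eqref{eq:c}.

The three functions in \eqref{eq:gram} are linearly independent, so $c_1^2+c_2^2<1$. Both correlations tend to zero as $r\to0$ and as $r\to\infty$. Hence $\I(r)$ is positive definite and $V$ is continuous on $[0,\infty]$. Finally, $c_1(1/2)^2=0.6106\ldots$ and $c_2(1/2)^2=0.3113\ldots$, so $V_*\ge V(1/2)>4.98$.

\end{document}
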